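# On the shortest closed-form solutions of the Sylvester-like matrix equation $AX+f(X)B=C$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a linear or semilinear operator of period 2 on $m\times m$ matrices which preserves or reverses multiplication. The known closed-form solutions of $AX+f(X)B=C$ use up to $2m$ terms of the form $LCR$ or $Lf(C)R$. We determine the least possible number of terms for every uniquely solvable equation of this kind. For the conjugate and the conjugate transpose, the bound $2m$ is sharp. For the transpose, the sharp bound is $m$, and we give an explicit shortest formula. For a generic $\top$-Sylvester equation we also show that, if only $q$ terms may contain $C^\top$, the least number of other terms is asymptotic to $m^2/q$ as $q\to\infty$ and $q/m\to0$.

## 1. Introduction

Linear matrix equations occur throughout control theory and in the study of palindromic eigenvalue problems. Their closed-form solutions are valued because they display how the solution depends on the right-hand side. This paper asks how short such a formula can be for the equation

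$$AX+f(X)B=C,\tag{1}$$

where $A,B,C,X\in\mathbb F^{m\times m}$ and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. As in Chiang [1], the operator $f$ has the following properties.

1. $f(f(X))=X$.
2. Either $f(XY)=f(X)f(Y)$ for all $X,Y$, or $f(XY)=f(Y)f(X)$ for all $X,Y$.
3. $f$ is additive, and $f(aX)=s(a)f(X)$ for a scalar function $s$.

The basic examples are $f(X)=X$, $\overline X$, $X^H$ and $X^\top$.

Suppose that Eq. (1) has exactly one solution for each $C$. A *closed form of type $(p,q)$* is an identity

$$X=\sum_{i=1}^pL_iCR_i+\sum_{j=1}^qL'_jf(C)R'_j\tag{2}$$

valid for all $C$. Its coefficients are $m\times m$ matrices which may depend on $A$ and $B$ in any way. We call $p+q$ its *length* and denote the least length by $\ell$. For a linear map written with terms $LCR$ only, the least number of terms is the *Sylvester index* of Konstantinov, Mehrmann and Petkov [2].

For $f(X)=X$, Jameson's formula [3] has length at most $m$, and the rank results of de Souza and Bhattacharyya [4] essentially determine $\ell$. For general $f$, Chiang [1, Theorems 3.1 and 3.3] eliminates $f(X)$ and applies a Cayley–Hamilton theorem, under a condition sufficient for unique solvability. The Laurent coefficients used there span a space of dimension at most $m$, so collecting terms gives type $(m,m)$.

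Zhou, Lam and Duan [5, Theorem 2] obtain the same type for the $\top$-Stein equation. So does the combination of Jameson's method with the transformations in [6, 7]. We know of no earlier general bound below $2m$ for the transpose.

We compute $\ell$ for every uniquely solvable Eq. (1) in Theorem 3.3. Its largest value for a given $m$ is as follows.

| $f(X)$ | $X$ | $\overline X$ | $X^H$ | $X^\top$ |
|---|---|---|---|---|
| largest $\ell$ | $m$ | $2m$ | $2m$ | $m$ |

Thus the worst-case length in [1] cannot be improved when $f$ is not linear, and for the transpose it can be improved by exactly a factor of two. Our treatment of the transpose covers every uniquely solvable equation

$$AXD+EX^\top B=C\tag{3}$$

with $m\times m$ coefficients. For these equations, $\ell$ equals the largest rank of a solution whose right-hand side has rank one.

The saving comes from passing to a Stein equation on skew-symmetric matrices and inverting it with a Bézout matrix of half the usual order. The closest precedent known to us is the one-term solution of $AX+XA=C$ for symmetric $A$ and skew-symmetric $C$ in dimension three; see Scheidler [8]. Half-size Bézout matrices are classical in the Liénard–Chipart theory of root location [9, Chapter 13].

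A second question is how the terms can be divided between $C$ and $C^\top$. Our formula of length $m$ has $pq\approx m^2/4$. For generic coefficients we prove that the least $p$ satisfies $pq\sim m^2$ when $q\to\infty$ and $q/m\to0$ (Theorem 4.1).

We write $d(P)$ for the degree of the minimal polynomial of $P$, and $\mathbb F[P]$ for the space of polynomials in $P$. For a polynomial $\psi$, put
$$\Delta_\psi(x,y)=\frac{\psi(x)-\psi(y)}{x-y}.$$
If $\mathcal N$ is a space of linear maps and $U$ is a subspace, then $\mathcal NU$ is the span of all $Nu$ with $N\in\mathcal N$ and $u\in U$. The words open, closed and dense refer to the Zariski topology. In particular, finitely many nonempty open subsets of a vector space always intersect.

Section 2 contains the reductions and three lemmas. Section 3 constructs the formula and determines $\ell$. Section 4 treats unbalanced formulas by means of the Kronecker product, and Section 5 concludes.

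## 2. An auxiliary Stein equation for Eq. (1)

We start from the known solvability criterion for the $\top$-Stein equation

$$Y+MY^\top N=C.\tag{4}$$

**Theorem 2.1** ([10, 11]). *Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $MN^\top$, with multiplicity. Eq. (4) is uniquely solvable if and only if $\lambda_i\ne-1$ for all $i$ and $\lambda_i\lambda_j\neq1$ for all $i\ne j$.*

From now on, Eqs. (1), (3) and (4) are assumed to be uniquely solvable.

Properties 1–3 give $f(I)=I$, so $s$ is a field automorphism with $s\circ s=\mathrm{id}$. If $s\ne\mathrm{id}$, write $\overline X$ for $s$ applied entrywise, and $X^H=\overline X^\top$. We shall not need $s$ to be the usual conjugation.

By the Skolem–Noether theorem, $f(X)=GX^\star G^{-1}$, where $G$ is nonsingular and $X^\star$ is one of $X,\overline X,X^H,X^\top$ (compare [1, Theorem 4.1]). Eq. (1) becomes
$$(G^{-1}A)X+X^\star(G^{-1}B)=G^{-1}C,$$
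which admits the same types of closed forms. Hence we may take $f(X)=X^\star$.

One of $A,B$ is nonsingular. Otherwise there are nonzero $u,v$ with $u^\top A=0$ and $Bv=0$, and solvability would force $u^\top Cv=0$. Applying $\star$ to the equation interchanges the roles of $A$ and $B$ without changing $\ell$. (In the multiplication preserving cases one also transposes the equation and takes $X^\top$ as the unknown.) Hence we may assume that $A$ is nonsingular.

Eq. (3) is handled similarly. If $A,B$ are both singular, or $D,E$ are, then $u^\top(AXD+EX^\top B)v$ vanishes identically for some nonzero $u,v$. If $A,E$ are both singular, or $D,B$ are, then some $X=uv^\top\ne0$ solves the homogeneous equation. So $A,D$ are both nonsingular, or $E,B$ are.

After transposing the equation if necessary, we are in the first case. Then $Y=AXD$ satisfies Eq. (4) with
$$M=ED^{-\top},\qquad N=A^{-\top}B.$$
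These steps preserve $\ell$, the rank of $C$ and the rank of the solution.

For Eq. (4), define
$$\Theta=\begin{bmatrix}0&M\\N^\top&0\end{bmatrix},\qquad \widehat Y=\begin{bmatrix}0&Y\\-Y^\top&0\end{bmatrix}.$$
Block multiplication shows that Eq. (4) is equivalent to

$$\widehat Y-\Theta\widehat Y\Theta^\top=\widehat C.\tag{5}$$

The eigenvalues of $\Theta$ are $\pm\sqrt{\lambda_i}$. If they are listed as $\mu_1,\dots,\mu_{2m}$, Theorem 2.1 gives

$$\det(I+\Theta^2)\neq0,\qquad \mu_i\mu_j\ne1\quad(i\ne j).\tag{6}$$

For a polynomial $g(x,y)=\sum g_{ij}x^iy^j$, let $g[\Gamma]=\sum g_{ij}\Theta^i\Gamma(\Theta^j)^\top$. Products of polynomials act by composition. The next identity is a form of the Taussky–Zassenhaus theorem [12].

**Lemma 2.1.** *Let $\Theta$ be any square matrix and $\chi$ its characteristic polynomial. Then $\Delta_\chi[\Gamma]=0$ for every skew-symmetric $\Gamma$.*

*Proof.* Put $\beta(u,v)=\Delta_\chi[uv^\top]$. It suffices to show that $\beta(u,v)=\beta(v,u)$. Since $(x-y)\Delta_\chi=\chi(x)-\chi(y)$ acts as zero, we have $\beta(\Theta u,v)=\beta(u,\Theta v)$. If $\Theta$ has a cyclic vector $w$, then
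$$\beta(\pi_1(\Theta)w,\pi_2(\Theta)w)=\beta(w,(\pi_1\pi_2)(\Theta)w)$$
for all polynomials $\pi_1,\pi_2$, which proves the symmetry. The assertion is polynomial in $\Theta$, and matrices with a cyclic vector are dense. ∎

We also need a special case of Rosenbrock's theorem on controllability indices [13].

**Lemma 2.2.** *Let $W$ act on an $n$-dimensional space generated under $W$ by two vectors. Then there are $u,w$ such that the first $n$ vectors of the sequence $u,w,Wu,Ww,W^2u,\dots$ form a basis.*

*Proof.* The space is a direct sum of two cyclic subspaces, with generators $g_1,g_2$ and dimensions $n_1\ge n_2\ge0$. Put $h=\lceil n/2\rceil-n_2$, $u=g_1$ and $w=W^hg_1+g_2$.

Suppose that $\pi_1(W)u+\pi_2(W)w=0$, with $\deg\pi_1<\lceil n/2\rceil$ and $\deg\pi_2<\lfloor n/2\rfloor$. Then $\pi_2$ annihilates $g_2$, and $\pi_1+z^h\pi_2$ annihilates $g_1$. The latter polynomial has degree less than $n_1$, so $\pi_1=-z^h\pi_2$. If $\pi_2\ne0$, then $\deg\pi_1\ge h+n_2=\lceil n/2\rceil$, a contradiction. ∎

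The last lemma counts the terms in the classical solution of a Stein equation (compare [3, 4]).

**Lemma 2.3.** *Let $P,Q,N\in\mathbb F^{m\times m}$, and let $Y\mapsto Y-PYQ$ be invertible. The map which sends $Z$ to the solution of $Y-PYQ=ZN$ has Sylvester index $\min\{d(P),\dim N\mathbb F[Q]\}$.*

*Proof.* We may assume $N\ne0$. Let $\alpha$ be the minimal polynomial of $P$, and $\beta$ the monic polynomial of least degree with $N\beta(Q)=0$. The map is $Z\mapsto\sum g_{ij}P^iZNQ^j$, where $g$ is the inverse of $1-xy$, reduced modulo $\alpha(x)$ and $\beta(y)$. The matrices $P^i$ that occur are independent, and so are the $NQ^j$. Hence the index is the rank of $(g_{ij})$.

By symmetry in $x$ and $y$, assume that $n=\deg\alpha\le\deg\beta$. We have
$$(1-xy)\,y^{n-1}\Delta_\alpha(x,1/y)=y^n\alpha(1/y)-y^n\alpha(x),$$
and $y^n\alpha(1/y)$ is prime to $\beta$ because the operator is invertible. Thus $g$ is $y^{n-1}\Delta_\alpha(x,1/y)$ times a unit of $\mathbb F[y]/(\beta)$. The unit does not affect the rank, and the first factor has an $n\times n$ unit triangular coefficient matrix. ∎

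## 3. The shortest closed-form solutions of Eq. (1)

Call a monic odd polynomial $\phi$ *admissible* if it divides $z\det(zI-\Theta)$, if $\phi(\Theta)=0$, and if $\Delta_\phi[\widehat C]=0$ for all $C$. By Lemma 2.1 and the identity

$$\Delta_{z\psi}=x\Delta_\psi+\psi(y),\tag{7}$$

the polynomial $z\det(z^2I-MN^\top)$ is admissible.

Fix an admissible $\phi$ of degree $2k+1$. Put $\phi^*(z)=z^{2k+1}\phi(1/z)$ and
$$\alpha=\frac{\phi-z\phi^*}{1-z^2},\qquad \gamma=\frac{\phi^*-z\phi}{1-z^2},\qquad\text{so that}\quad\phi=\alpha+z\gamma.$$
For any $\phi$ of degree $2k+1$, both numerators vanish at $\pm1$, and both quotients satisfy $z^{2k}\pi(1/z)=\pi(z)$. The polynomials $\pi$ with this property have the basis $z^i(1+z^2)^{k-i}$, $0\le i\le k$. Therefore

$$\alpha=(1+z^2)^k\,a\Big(\frac z{1+z^2}\Big),\qquad\gamma=(1+z^2)^k\,c\Big(\frac z{1+z^2}\Big)\tag{8}$$

with polynomials $a,c$ of degree at most $k$. Since $\phi$ is odd, $\alpha$ and $a$ are odd, while $\gamma$ and $c$ are even. Define the Bézout matrix $\mathbf B=(b_{ij})_{i,j=0}^{k-1}$ by
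$$\frac{a(x)c(y)-a(y)c(x)}{x-y}=\sum b_{ij}x^iy^j.$$
It is symmetric, and $b_{ij}=0$ when $i+j$ is odd.

**Lemma 3.1.** *The matrices $\gamma(\Theta)$ and $\mathbf B$ are nonsingular.*

*Proof.* Let $\mu\in\mathbb C$ be a root of $\phi$. Write $\phi=(z-\mu)\psi$ and $\psi^*=z^{2k}\psi(1/z)$. Then
$$(1-z^2)\gamma=(1-\mu z)\psi^*-z(z-\mu)\psi.$$
Hence $\gamma(\mu)=\psi^*(\mu)$ if $\mu^2\ne1$. By continuity in $\mu$, with $\psi$ fixed, this also holds if $\mu^2=1$. Now $\psi^*(\mu)=\prod(1-\mu\nu)$, the product being over the roots $\nu$ of $\psi$, and this is nonzero by (6). Every eigenvalue of $\Theta$ is a root of $\phi$, so $\gamma(\Theta)$ is nonsingular.

It also follows that $\alpha$ and $\gamma$ are coprime. By (8), $\max\{\deg a,\deg c\}=k$, since otherwise $1+z^2$ divides both $\alpha$ and $\gamma$. Moreover $a$ and $c$ are coprime, since $z/(1+z^2)$ takes every complex value. The Bézout matrix of two coprime polynomials, taken of order equal to the larger degree, is nonsingular [9, Chapter 13]. ∎

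Let $e_j(z)=z^j(1+z^2)^{k-1-j}$ and $g(x,y)=\sum b_{ij}e_i(x)e_j(y)$. From
$$\frac x{1+x^2}-\frac y{1+y^2}=\frac{(x-y)(1-xy)}{(1+x^2)(1+y^2)}$$
we get $(x-y)(1-xy)g=\alpha(x)\gamma(y)-\alpha(y)\gamma(x)$. Substituting $\alpha=\phi-z\gamma$ gives

$$(1-xy)\,g=-\gamma(x)\gamma(y)+\gamma(y)\Delta_\phi-\phi(y)\Delta_\gamma.\tag{9}$$

The last two terms annihilate $\widehat C$. Consequently, if

$$Q_j=\gamma(\Theta)^{-1}e_j(\Theta),\qquad P_j=-\sum_ib_{ij}Q_i,\qquad K=\sum_{j=0}^{k-1}P_j\widehat CQ_j^\top,\tag{10}$$

then $K-\Theta K\Theta^\top=\widehat C$.

The matrix $K$ is skew-symmetric because $\mathbf B$ is symmetric. The matrices $P_j,Q_j$ are block diagonal for even $j$ and block anti-diagonal for odd $j$, so the diagonal blocks of $K$ vanish. By (5), $K=\widehat Y$ for the solution $Y$ of Eq. (4). Reading off the upper right block proves the following theorem.

**Theorem 3.1.** *Let Eq. (4) be uniquely solvable, and let $\phi$ be admissible of degree $2k+1$. Put $L_j=[I\ \ 0]\,P_j\,[I\ \ I]^\top$ and $R_j=[I\ \ I]\,Q_j^\top\,[0\ \ I]^\top$ for $0\le j<k$. Then*
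$$Y=\sum_{j\text{ even}}L_jCR_j-\sum_{j\text{ odd}}L_jC^\top R_j.$$
*The choice $\phi=z\det(z^2I-MN^\top)$ gives type $(\lceil m/2\rceil,\lfloor m/2\rfloor)$. In particular, $\ell\le m$ for every uniquely solvable Eq. (3).*

**Example 3.1.** Consider $AX+X^\top B=C$ with $m=2$, and put $S=A^{-\top}B$. Here $a(t)=(\det S-1)t$ and $c(t)=1-\det(I+S)t^2$. The formula reads
$$X=\frac{1}{1-\det S}\,A^{-1}\Big(C-\operatorname{adj}(I+S^\top)\,C^\top S(I+S)^{-1}\Big).$$
It is valid for $A=I$ and $B=\operatorname{diag}(1,2)$, where the sufficient condition of [1] fails.

We turn to the lower bound. For $u,v\in\mathbb F^m$, put $\mathbf u=\begin{bmatrix}u\\0\end{bmatrix}$ and $\mathbf v=\begin{bmatrix}0\\v\end{bmatrix}$, so that $\widehat{uv^\top}=\mathbf u\mathbf v^\top-\mathbf v\mathbf u^\top$. Let $\mathcal K(u,v)$ be the smallest $\Theta$-invariant subspace containing $\mathbf u$ and $\mathbf v$. It splits as $\mathcal K_1\oplus\mathcal K_2$ along $\mathbb F^m\oplus\mathbb F^m$. Set
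$$\kappa=\max_{u,v}\dim\mathcal K(u,v).$$

**Theorem 3.2.** *For a uniquely solvable Eq. (4),*
$$\ell=\lfloor\kappa/2\rfloor=\max_{\operatorname{rank}C=1}\operatorname{rank}Y.$$

*Proof.* Put $k=\lfloor\kappa/2\rfloor$. When $C$ has rank one, each term of a closed form has rank at most one, so $\operatorname{rank}Y\le\ell$. It suffices to prove that $\ell\le k$, and that $\operatorname{rank}Y=k$ for some $C$ of rank one.

*Step 1: there is an admissible polynomial of degree $2k+1$.* Let $\psi$ be the characteristic polynomial of $\Theta$ restricted to $\mathcal K(u,v)$. This restriction is similar to its negative by means of $\operatorname{diag}(I,-I)$, so $\psi$ is even or odd. The Cayley–Hamilton theorem and Lemma 2.1, applied to the restriction, give

$$\psi(\Theta)\mathbf u=\psi(\Theta)\mathbf v=0,\qquad\Delta_\psi[\widehat{uv^\top}]=0.\tag{11}$$

The pairs with $\dim\mathcal K(u,v)=\kappa$ form a dense open set. They produce only finitely many $\psi$, since each divides $\det(zI-\Theta)$. For fixed $\psi$, condition (11) is closed in $(u,v)$. A vector space is not a finite union of proper closed subsets, so one such $\psi$ of degree $\kappa$ satisfies (11) for all $u,v$.

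Take $\phi=\psi$ if $\kappa$ is odd, and $\phi=z\psi$ otherwise. By linearity and (7), $\phi$ is admissible. Theorem 3.1 gives $\ell\le k$.

*Step 2: a factorization of the solution.* Put
$$T=\Theta(I+\Theta^2)^{-1}=\begin{bmatrix}0&T_1\\T_2&0\end{bmatrix}.$$
Then $Q_j=Q_0T^j$. For $C=uv^\top$, formula (10) becomes
$$\widehat Y=-Q_0V\begin{bmatrix}0&\mathbf B\\-\mathbf B&0\end{bmatrix}V^\top Q_0^\top,\qquad V=[\mathbf u,\dots,T^{k-1}\mathbf u,\ \mathbf v,\dots,T^{k-1}\mathbf v].$$
The matrices $Q_0$ and $\mathbf B$ are nonsingular, and $\operatorname{rank}\widehat Y=2\operatorname{rank}Y$. Thus $\operatorname{rank}Y=k$ whenever $V$ has independent columns.

*Step 3: the choice of $u$ and $v$.* By (8) and Lemma 3.1, $c(T)$ is nonsingular and $\Theta=-c(T)^{-1}a(T)$. Hence $\Theta$ and $T$ are polynomials in each other and have the same invariant subspaces.

Choose $u_0,v_0$ such that $\mathcal K(u_0,v_0)=\mathcal K_1\oplus\mathcal K_2$ has dimension $\kappa$. Then
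$$\mathcal K_1=\mathbb Fu_0+T_1\mathcal K_2,\qquad\mathcal K_2=\mathbb Fv_0+T_2\mathcal K_1.$$
The two dimensions differ by at most one, so both are at least $k$.

Let $W=T_1T_2$. For each $i<k$, one of $T^i\mathbf u,T^i\mathbf v$ lies in the first summand and the other in the second. Those in the first summand are the first $k$ members of

$$u,\ T_1v,\ Wu,\ WT_1v,\ W^2u,\dots\tag{12}$$

The space $\mathcal K_1$ is generated under $W$ by $u_0$ and $T_1v_0$. By Lemma 2.2, the first $k$ members of $u,w,Wu,Ww,\dots$ are independent for a nonempty open set of pairs $(u,w)\in\mathcal K_1^2$. The condition $\mathcal K_1=\mathbb Fu+T_1\mathcal K_2$ is also open and nonempty.

Choose a pair satisfying both conditions, and write $w=\xi u+T_1v$. Replacing $w$ by $T_1v$ is a unit triangular change of the sequence. Hence the first $k$ members of (12) are independent for this $(u,v)$.

The same argument applies to the second summand. Both independence conditions are therefore nonempty and open in $(u,v)\in\mathbb F^{2m}$, so they can be met together. ∎

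We can now treat all operators $f$. By Section 2, the normalization in the next theorem loses no generality.

**Theorem 3.3.** *Let $AX+X^\star B=C$ be uniquely solvable, with $A$ nonsingular.*

**a.** *If $X^\star=X$, then $\ell=\min\{d(A),d(B)\}$.*

**b.** *If $X^\star=\overline X$, then*
$$\ell=\min\{d(A\overline A),d(\overline BB)\}+\min\{d(A\overline A),\dim B\,\mathbb F[\overline BB]\}.$$

**c.** *If $X^\star=X^H$ and $S=A^{-H}B$, then $\ell=2d(S)$ when $B$ is nonsingular, and $\ell=2d(S)-1$ otherwise.*

**d.** *If $X^\star=X^\top$, let $d_1\ge d_2$ be the two largest degrees of the invariant factors of $S=A^{-\top}B$, with $d_2=0$ if $S$ is nonderogatory. Then*
$$\ell=\begin{cases}d_1+d_2,&\operatorname{rank}B\ge m-1,\\ d_1+d_2-1,&\operatorname{rank}B\le m-2.\end{cases}$$

*Proof.* Put $Y=AX$. Part (a) is Lemma 2.3 for $Y+A^{-1}YB=C$.

In (b) and (c) the equation is $(1+\tau)Y=C$, with $\tau Y=\overline A^{-1}\overline YB$ and $\tau Y=Y^HS$, respectively. Since $s\neq\mathrm{id}$, there is $\omega\ne0$ with $\overline\omega=-\omega$. Then $(1+\tau)(\omega Y)=\omega(1-\tau)Y$, so $1-\tau$ is invertible. As in [5], we obtain
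$$Y=(1-\tau^2)^{-1}C-(1-\tau^2)^{-1}\tau C,$$
where $\tau^2Y$ is $(A\overline A)^{-1}Y\overline BB$ in (b) and $S^HYS$ in (c).

Replacing $C$ by $\omega C$ shows that the two sums in any closed form must equal these two parts separately. Thus $\ell$ is the sum of their Sylvester indices, as linear functions of $C$ and of $C^\star$. Lemma 2.3 gives both indices. For (c), note that $\dim S\mathbb F[S]$ is $d(S)$ if $S$ is nonsingular, and $d(S)-1$ otherwise.

In (d) we have Eq. (4) with $M=I$ and $N=S$. Put $F=S^\top$. For given $u,v$, the space $\mathcal K_1$ is generated under $F$ by $u,v$, and $\mathcal K_2$ by $Fu,v$. So $\mathcal K_2\subseteq\mathcal K_1$ has codimension at most one, and Theorem 3.2 gives $\ell=\max\dim\mathcal K_2$.

Let $\psi_1,\psi_2$ be the invariant factors of degrees $d_1,d_2$. Put $\varepsilon=1$ if $\psi_2(0)=0$, that is, if $\operatorname{rank}B\le m-2$, and put $\varepsilon=0$ otherwise. If $v$ and $u$ generate the cyclic summands belonging to $\psi_1$ and $\psi_2$, then $\dim\mathcal K_2=d_1+d_2-\varepsilon$.

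Conversely, $F|_{\mathcal K_1}$ has at most two invariant factors, and they divide $\psi_1$ and $\psi_2$, respectively. Hence $\dim\mathcal K_2\le\dim\mathcal K_1\le d_1+d_2$. Suppose that $\varepsilon=1$ and $\dim\mathcal K_2=d_1+d_2$. Then $\mathcal K_2=\mathcal K_1$ has invariant factors $\psi_1,\psi_2$, so $F\mathcal K_1$ has codimension two in it. This contradicts $\mathcal K_2\subseteq\mathbb Fv+F\mathcal K_1$. ∎

**Example 3.2.** For $A=I$ and $B=\operatorname{diag}(2,3,\dots,m+1)$, all four equations are uniquely solvable. Their least lengths are $m,2m,2m,m$. This establishes the table in Section 1.

**Remark 3.1.** Eliminating the transpose in case (d) leads to

$$Y-S^\top YS=C-C^\top S.\tag{13}$$

Suppose that this equation is uniquely solvable and that $S$ is nonsingular and nonderogatory. By Lemma 2.3, a formula which solves it with $C$ and $C^\top$ regarded as independent inputs needs $2m$ terms. The shorter formula must use the relation between the two inputs. It does so through the term $\Delta_\phi$ in (9).

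## 4. Further bounds by the Kronecker product

In this section $f$ is the transpose, $A$ and $B$ are nonsingular, and $S=A^{-\top}B$ has distinct eigenvalues with $\lambda_i\lambda_j\ne1$ for all $i,j$. These assumptions hold generically. Let $p(q)$ be the least $p$ for which Eq. (1) has a closed form of type $(p,q)$, zero coefficients being allowed.

Given a linear map $C\mapsto Y$, form the $m^2\times m^2$ array whose entry in row $(a,c)$ and column $(d,b)$ is the coefficient of $C_{cd}$ in $Y_{ab}$. The maps $C\mapsto LCR$ correspond exactly to the arrays of rank at most one. The map $C\mapsto L'C^\top R'$ has array $L'\otimes R'$.

Put $F=S^\top$. By (13), the solution map is the sum of a map of Sylvester index at most $m$ and a map with array $-\mathcal Z$, where
$$\mathcal Z=(I-F\otimes S)^{-1}(I\otimes S)=(I\otimes S^{-1}-F\otimes I)^{-1}.$$
Therefore

$$|p(q)-r(q)|\le m,\qquad\text{where}\quad r(q)=\min_{L'_j,R'_j}\operatorname{rank}\Big(\mathcal Z-\sum_{j=1}^qL'_j\otimes R'_j\Big).\tag{14}$$

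Over $\mathbb C$, diagonalize $S^{-1}$ in the second factor and interchange the factors. The matrix in (14) becomes the block matrix

$$\mathcal E=(\delta_{ab}Z_a-M_{ab})_{a,b=1}^m,\qquad Z_a=(\lambda_a^{-1}I-F)^{-1},\tag{15}$$

where each $M_{ab}$ lies in the complex span $\mathcal M$ of $L'_1,\dots,L'_q$.

To bound the rank of $\mathcal E$ we use a linear analogue of Hall's marriage theorem. It is deduced in the Appendix from the theory of noncommutative rank. A linear map acts componentwise on tuples of vectors.

**Lemma 4.1.** *Let $\mathcal N$ be a space of linear maps from $\mathbb C^m$ to a finite-dimensional complex space, and let $\rho>0$ be rational. Suppose that $\dim\mathcal N'\mathbb C^m\ge\rho\dim\mathcal N'$ for every subspace $\mathcal N'\subseteq\mathcal N$. Then, for all multiples $n$ of some positive integer, there is a nonempty open set of families $u_1,\dots,u_{\rho n}\in(\mathbb C^m)^n$ such that $\sum N_iu_i=0$ with $N_i\in\mathcal N$ forces all $N_i=0$.*

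**Theorem 4.1.** *Under the assumptions of this section, let $q\ge0$, and let $e$ be the largest integer with $e(e-1)\le q$, so that $1\le e\le\sqrt q+1$. Then*
$$\frac{m^2}{q+e}-4m\ \le\ p(q)\ \le\ \frac{m^2}{q+1}+2m.$$
*In particular, $p(0)=m^2+O(m)$ and $p(1)=m^2/2+O(m)$, and $q\,p(q)/m^2\to1$ whenever $q\to\infty$ and $q/m\to0$.*

*Proof.* *Step 1: the upper bound.* Since $F$ has distinct eigenvalues, it has a cyclic vector. Cut the corresponding Krylov basis into $\lceil m/(q+1)\rceil$ chains $w,Fw,F^2w,\dots$, each with at most $q+1$ members. For $1\le j\le q$, put $R'_j=S^{1-j}$, and define $L'_j$ on each chain by
$$L'_jF^iw=\begin{cases}-F^{i-j}w,&i\ge j,\\0,&i<j.\end{cases}$$
For every member $F^iw$ of a chain,
$$\Big((zI-F)^{-1}-\sum_{j=1}^qz^{j-1}L'_j\Big)F^iw=z^i(zI-F)^{-1}w.$$
With this choice $\mathcal E$ is block diagonal, and the rank of each block is at most the number of chains. Hence $r(q)\le m\lceil m/(q+1)\rceil$, and (14) gives the upper bound.

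*Step 2: a submodular function.* The lower bound is trivial for $q\ge m/2$. Let $q<m/2$, and consider any matrix (15). A nontrivial combination of $t$ of the resolvents $Z_a$ has the form $\pi(F)\prod Z_a$, where $\pi\ne0$ and $\deg\pi<t$. Since $F$ has distinct eigenvalues,

$$\text{such a combination has rank at least }m-t+1.\tag{16}$$

In particular, $Z_1,\dots,Z_m$ are independent.

Put $\rho=(m-q)/(q+e)$. For a space $\mathcal N$ of complex $m\times m$ matrices, let
$$h(\mathcal N)=\dim\mathcal N\mathbb C^m-\rho\dim\mathcal N.$$
The image of a sum of spaces is the sum of the images, and the image of an intersection lies in the intersection of the images. Thus

$$h(\mathcal N+\mathcal N')+h(\mathcal N\cap\mathcal N')\le h(\mathcal N)+h(\mathcal N').\tag{17}$$

Let $\mathcal M_0$ minimize $h$ among the subspaces of $\mathcal M$, and put $h_0=h(\mathcal M_0)\le0$. Call an index $a$ *good* if $Z_a\notin\mathcal M$ and $h\ge h_0$ on all subspaces of $\mathcal M+\mathbb CZ_a$.

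*Step 3: at least $m-2q$ indices are good.* Suppose not. Since $\dim\mathcal M\le q$, there is a set $J_0$ of $q+1$ indices, none good, whose $Z_a$ are independent modulo $\mathcal M$. For each $a\in J_0$, choose $\mathcal N_a\subseteq\mathcal M+\mathbb CZ_a$ with $h(\mathcal N_a)<h_0$. For $J\subseteq J_0$, put $\mathcal N_J=\sum_{a\in J}\mathcal N_a$.

If $a\in J_0\setminus J$, then $\mathcal N_J\cap\mathcal N_a\subseteq\mathcal M$, so $h(\mathcal N_J\cap\mathcal N_a)\ge h_0$. By (17) and induction,

$$h(\mathcal N_J)<h_0\le0\quad\text{for every nonempty }J\subseteq J_0.\tag{18}$$

No $\mathcal N_a$ is contained in $\mathcal M$, so $\dim\mathcal N_{J_0}\ge q+1$. Choose $J$ minimal under inclusion with $\dim\mathcal N_J>q$. Write $t=|J|$ and $\dim\mathcal N_J=q+e'$. Then $1\le e'\le t\le q+1$.

By minimality, each $\mathcal N_a$ with $a\in J$ adds at least $e'$ dimensions to the sum of all the others. It therefore adds at least $e'$ dimensions to any partial sum of the others. Adding $t-1$ of these spaces in succession gives $(t-1)e'\le q$. Hence $e'(e'-1)\le q$, that is, $e'\le e$.

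The span of the $Z_a$ with $a\in J$ has codimension at most $q$ in its sum with $\mathcal M$. So it meets $\mathcal N_J$ nontrivially. By (16),
$$\dim\mathcal N_J\mathbb C^m\ge m-q=\rho(q+e)\ge\rho\dim\mathcal N_J.$$
This contradicts (18).

*Step 4: compression of $\mathcal E$.* For good $a$, let $(\mathcal M+\mathbb CZ_a)/\mathcal M_0$ act from $\mathbb C^m$ to $\mathbb C^m/\mathcal M_0\mathbb C^m$. The inequality $h\ge h_0$, applied to the subspaces containing $\mathcal M_0$, is exactly the hypothesis of Lemma 4.1. It also shows that this action is faithful.

By taking a common multiple and intersecting open sets, we obtain one $n$ and one family $u_1,\dots,u_{\rho n}$ that serve all good indices. Let $U$ be the span of this family.

Suppose that $a$ is good and $Z_a\sum\xi_iu_i=\sum M_iu_i$ with $M_i\in\mathcal M$. Then $\xi_iZ_a-M_i\in\mathcal M_0$ for every $i$, so all $\xi_i=0$. Thus the map $U\to(\mathbb C^m)^n/\mathcal MU$ induced by $Z_a$ has rank $\rho n$.

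Replace each block of $\mathcal E$ by its $n$-fold direct sum, which multiplies the rank by $n$. Then restrict each block to $U$ and reduce its values modulo $\mathcal MU$, which cannot increase the rank. All the $M_{ab}$ disappear, and a block diagonal map of rank at least $(m-2q)\rho n$ remains. Consequently
$$r(q)\ge\frac{(m-2q)(m-q)}{q+e}\ge\frac{m^2}{q+e}-3m,$$
and (14) completes the proof. ∎

## 5. Concluding Remark

Theorem 3.3 gives the least length of a closed-form solution for every uniquely solvable Eq. (1). Elimination of $f(X)$ already achieves the best worst-case length for the conjugate and the conjugate transpose. For the transpose, half as many terms suffice, and a single right-hand side of rank one shows that the resulting shortest formula cannot be reduced further. These are statements about exact formulas, and we make no claim about their numerical stability.

Theorem 4.1 leaves a gap between the constants $1/(q+e)$ and $1/(q+1)$ for fixed $q\ge2$. We do not know whether $p(q)=m^2/(q+1)+O(m)$ for those $q$.

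## Appendix: Proof of Lemma 4.1

We use the following result, which goes back to Cohn; see the equivalence of items 3 and 5 in [14, Theorem 1.4].

*If a space $\mathcal B$ of complex square matrices satisfies $\dim\mathcal BV\ge\dim V$ for every subspace $V$, then $\mathbb C^{d\times d}\otimes\mathcal B$ contains a nonsingular matrix for some $d$.*

The same holds for rectangular matrices, with "injective" in place of "nonsingular". Indeed, the hypothesis forces at least as many rows as columns, and it is preserved when the matrices are made square by adjoining unrestricted columns.

Let $\mathcal Y$ be the target space of $\mathcal N$, and choose $n$ such that $r=\rho n$ is an integer. Each family $u_1,\dots,u_r\in(\mathbb C^m)^n$ defines a map
$$\mathcal N^r\to\mathcal Y^n,\qquad(N_1,\dots,N_r)\mapsto\sum N_iu_i.$$
These maps form the space $\mathcal B_n$ of all $n\times r$ block matrices whose blocks are evaluation maps $N\mapsto Nx$ with $x\in\mathbb C^m$.

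For a subspace $V\subseteq\mathcal N^r$, let $\mathcal N'$ be the span of all components of its elements. Then $\mathcal B_nV=(\mathcal N'\mathbb C^m)^n$, so
$$\dim\mathcal B_nV\ge r\dim\mathcal N'\ge\dim V.$$
Hence $\mathbb C^{d\times d}\otimes\mathcal B_n=\mathcal B_{dn}$ contains an injective map for some $d$. Direct sums give one for every multiple of $dn$, and injectivity is an open condition. ∎
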